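# Chaos in Maximum Likelihood Community Detection with Colored Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the maximum likelihood (ML) estimator of two communities becomes chaotic. The communities have asymptotically equal sizes, the edges have a fixed number of colors of comparable frequency, and the likelihood is maximized over all $2^n$ assignments. The average degree is $n^{\gamma+o(1)}$ and at least of order $\log n$. The squared Hellinger distance between the two edge distributions is $(D+o(1))\log n/n$ with $D>0$. Exact recovery has its threshold at $D=2$, and we prove a second threshold at $D=\gamma$. Resample a fraction $n^{\kappa-1}$ of the vertex pairs, where $\kappa>0$ is small. If $D>\gamma$, the ML estimate does not change, with high probability. If $D<\gamma$, it changes on $n^{1-D+o(1)}$ vertices, however small $\kappa$ is. For $D<\gamma$ there are also assignments at this distance from the ML estimate whose log-likelihood is within $n^{\kappa-D/2}$ of the maximum. Both conclusions fail for every $\kappa<0$.

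## I. Introduction

The ML estimator is the usual benchmark for community detection in the stochastic block model (SBM). Ryu and Chung [1] showed that, with colored edges and logarithmic degree, it finds two communities exactly when a normalized squared Hellinger distance $D$ exceeds 2, and not when $D<2$. Jog and Loh [2] also proved this, and the case of one color is due to [3], [4]. For $0<D<2$, the best possible number of errors is $n^{1-D/2+o(1)}$ [5], [6]. These results count the errors, but they do not say whether the maximizer is a stable function of the data.

The closest results come from two directions. For one color and $n(p-q)\ge c\sqrt{np\log(np)}$ with a large constant $c$, the minimum bisection can be computed efficiently [7]. At bounded degree it then consists of a frozen core and small components [8]. For spin glasses, chaos and distant near-optimal states were proved by Chatterjee [9], with further results in [10]–[12]. These papers prove decorrelation of overlaps, a stronger conclusion than ours, under much larger perturbations. We know of no earlier result, for the SBM or for a mean-field spin glass, that locates the onset of chaos at the noise level $1/n$.

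Our graph $G$ has a vertex set $V$ of size $n$, split into communities $A$ and $B$ of sizes $n/2+o(n)$. Each pair $uv$ independently gets a color $G_{uv}\in\{0,1,\dots,m\}$, where $m$ is fixed and color 0 means no edge. Color $i$ has probability $p_i$ inside a community and $q_i$ across the communities. We assume the following throughout.

- **(A1)** $p_0,q_0=\Theta(1)$ and $p_i,q_i=\Theta(d/n)$ for $i\ge1$, where $\log n\le d\le n$ and $d=n^{\gamma+o(1)}$.
- **(A2)** $\frac{n}{\log n}\sum_{i=0}^m(\sqrt{p_i}-\sqrt{q_i})^2\to D\in(0,\infty)$.

The graphs of [1] have $\gamma=0$, and the ordinary SBM has $m=1$. An *ML assignment* maximizes the likelihood over all $2^n$ assignments. This is the optimal rule for independent uniform labels. We do not treat the version in [1] that forces the output to be exactly balanced. The distance between assignments is the Hamming distance, up to exchanging the two names. The graph $G_t$ is obtained from $G$ by resampling each pair independently with probability $t$.

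Section II describes the ML rule, and Section III proves three theorems. Theorem 1 shows stability when $D>\gamma$ and $t$ is slightly above $1/n$. It also bounds the movement when $D<\gamma$ and $t$ is polynomially below $1/n$. Theorems 2 and 3 are the converse for $D<\gamma$. The likelihood then has near-ties at distance $n^{1-D+o(1)}$, and every noise level $n^{\kappa-1}$ with $0<\kappa<1-D$ moves the estimate by this same distance. For example, let $\gamma=0.02$ and $D=0.01$. Then randomly changing about $n^{0.03}$ edges changes $n^{0.99+o(1)}$ labels.

The main step is a rigorous zero-temperature form of the instability of de Almeida and Thouless [13]. If there were no distant near-ties, the effect of one edge would grow by a power of $n$ at each step along paths of vertices. This is impossible because that effect is bounded.

## II. Maximum Likelihood Estimator on SBM

Write
$$L=\log n,\qquad \lambda=L^{4/5},\qquad \rho=n^{-D/2},\qquad k=n\rho^2=n^{1-D}.$$
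The letters $c,C$ denote positive constants, and $n$ is large. A quantity is *negligible* if it is $n^{-\omega(1)}$. An event is *very likely* if it fails with probability $O(\exp(-L^{6/5}))$. We abbreviate "with probability $1-o(1)$" to w.h.p., and $R\cup\{u\}$ to $R+u$.

Let $\ell_i=\log(p_i/q_i)$ and $w=\max_i|\ell_i|$. By (A1), $(\sqrt{p_i}-\sqrt{q_i})^2=\Theta(\ell_i^2d/n)$ for $i\ge1$, and $|\ell_0|\le C(d/n)\max_{i\ge1}|\ell_i|$. Hence
$$dw^2=\Theta(L),\qquad w=O(1),\qquad w=n^{-\gamma/2+o(1)}.$$
So $D<\gamma$ means that $w$ is polynomially smaller than $\rho$. The $\ell_i$ take both signs, so we can number the colors such that $b=\ell_1-\ell_0$ satisfies $a:=|b|\in[w/2,2w]$.

Let $\sigma=1$ on $A$ and $\sigma=-1$ on $B$. Define $J_{uv}=\sigma_u\sigma_v\ell_{G_{uv}}$ and $J_{vv}=0$. For $u\ne v$,
$$0\le EJ_{uv}\le \frac{CL}{n},\quad EJ_{uv}^2\le \frac{CL}{n},\quad E|J_{uv}|\le \frac{Cwd}{n},\quad Ee^{-J_{uv}/2}=Z, \tag{1}$$
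where $Z=\sum_i\sqrt{p_iq_i}$ and $Z^n=\rho n^{o(1)}$. Put $J(X,Y)=\sum_{u\in X,v\in Y}J_{uv}$ and $h_v=J(v,V)$.

We describe an assignment by its set $S$ of misplaced vertices, with $|S|\le n/2$. Its log-likelihood is that of the truth minus
$$\Phi(S)=J(S,V\setminus S)=\sum_{v\in S}h_v-J(S,S).$$
Thus the ML rule minimizes $\Phi$.

A *$\tau$-minimizer* of a cost function $\Psi$ is a set whose cost is within $\tau$ of the minimum. "The minimizer" means the lexicographically first one. Let $\Sigma_\tau(\Psi)$ be the set of vertices on which some two $\tau$-minimizers disagree. For $\Psi=\Phi$ we write $\Sigma_\tau$, and $\mathcal N_\tau$ is the family of $\tau$-minimizers.

Fix a set $H$ with $\lfloor ne^{-L^{2/3}}\rfloor$ vertices from each community, and let $s_0=|H|$. The next three lemmas are proved in the Appendix.

**Lemma 1.** (a) For $j\ge1$, a fixed linear combination of at most $3js_0$ of the $J_{uv}$, with coefficients in $[-2,2]$, exceeds $jL^{3/4}$ in absolute value with probability at most $2\exp(j-jL^{5/4})$.

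Fix any $0<\eta_0<\min(D,1)/4$ and put $s_1=n^{\eta_0}(1+n\rho)$. The following are very likely.

(b) $|J(X,Y)|\le L^{3/4}\max(|X|,|Y|)$ whenever $|X|,|Y|\le s_0$. For each such $Y$, at most $2|Y|$ vertices $v$ have $|J(v,Y)|>L^{3/4}$.

(c) Every $v$ has $|J(v,H)|\le L^{3/4}$, $|h_v|\le L^2$ and $\sum_uJ_{uv}^2\le L^2$.

(d) If $|X|\le n/2$ and $\Phi(X)\le\eta_0L|X|+L^3$, then $|X|\le s_1$. At most $s_1$ vertices have $h_v\le2\lambda$.

**Lemma 2.** Let $v\notin Y$ and $g=J(v,Y)$.

(a) If $|Y\cap A|=n^{1-o(1)}$, then $\Pr(g\in I)\le n^{o(1)}|I|$ for every interval $I$ of length at least $w$.

(b) If $|Y|=n-o(n)$ and $f\ge0$ vanishes outside $[-4\lambda,4\lambda]$, then
$$Ef(g)\ge n^{-o(1)}\rho a\,\inf_x\sum_{z\in\mathbb Z}f(x+za).$$

We will often pin the labels on a bounded set $R$. For $Q\subset R$ and $u\notin R$, define
$$M(Q,R)=\min\{\Phi(S):S\cap R=Q,\ |S|\le n/2\},$$
$$K_u(Q,R)=M(Q+u,R+u)-M(Q,R+u).$$
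A set $S$ with $|S|\le n/2$ is *$(R,\tau)$-optimal* if $\Phi(S)\le M(S\cap R,R)+\tau$.

Let $G-X$ denote the colors of the pairs that do not meet $X$. From $G-X$ we select doubtful vertices in two steps:
$$T'(X)=\{u\notin H\cup X:\ J(u,V\setminus(H\cup X))\le\lambda\},$$
$$T''(X)=\{u\in H\setminus X:\ J(u,V\setminus(H\cup X\cup T'(X)))\le\lambda\}.$$
Put $T(X)=T'(X)\cup T''(X)$ and $H(X)=H\setminus(X\cup T(X))$. The selection never looks at the pairs between $T(X)$ and $X\cup H(X)$. Given all other pairs, these pairs are therefore still independent and have their original laws.

**Lemma 3.** Fix $r$. It is very likely that every $R$ with $|R|\le r$ satisfies the following.

(a) $|T(R)|\le Cs_1$, and every $(R,\sqrt L)$-optimal set lies in $R\cup T(R)$.

(b) $|K_u(Q,R\setminus\{u\})-h_u|\le\lambda$ for all $u\in R$ and $Q\subset R\setminus\{u\}$.

For a fixed bounded $R$, call a cost $\Psi$ on the subsets of $T(R)$ *regular* if $\Psi(S)-J(S,H(R))$ does not depend on the colors in $T(R)\times H(R)$. The next lemma is a form of the isolation argument of [14], [15].

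**Lemma 4.** Let $\Psi$ be regular.

(a) $E|\Sigma_\tau(\Psi)|\le n^{1+o(1)}\rho\tau$ for $\tau\ge w$. The same bound holds for $E|\Sigma_\tau|$ if $w\le\tau\le\sqrt L$.

(b) Let $D<1$ and $s\ge n^{1+c}\rho w$. It has negligible probability that the $wL$-minimizers of $\Psi$ have diameter at most $s$ while $|\Sigma_{wL}(\Psi)|>Ls$.

*Proof.* Write $T=T(R)$ and $g_u=J(u,H(R))$. By (1) and the Chernoff bound, each vertex lies in $T$ with probability at most $\rho n^{o(1)}$. Condition on the pairs outside $T\times H(R)$. By Lemma 3 we may assume $|T|\le Cs_1$.

Call an $l$-tuple of vertices of $T$ *tied* if some $l+1$ $\tau$-minimizers have affinely independent indicator vectors on it. Fix the $g_u$ outside the tuple. The least cost of a set with pattern $z\in\{0,1\}^l$ is then a constant plus $\sum_iz_ig_{u_i}$. So a tie confines $(g_{u_i})_i$ to one of $O(1)$ boxes of side $O(\tau)$. By Lemma 2(a), this has probability at most $n^{o(1)}\tau^l$. The case $l=1$ gives (a). The statement for $\Phi$ follows from Lemma 3(a) with $R=\emptyset$.

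For (b), take $\tau=wL$ and suppose that the event occurs. Let $S_0$ be the minimizer. For $i=1,\dots,l$, choose $u_i\in\Sigma_\tau(\Psi)$ outside $\bigcup_{j<i}(S_j\triangle S_0)$, and then a $\tau$-minimizer $S_i$ with $u_i\in S_i\triangle S_0$. There are at least $s$ choices for each $u_i$. The differences from $S_0$ form a triangular matrix, so we get at least $s^l$ tied tuples. By Markov's inequality this has probability at most $n^{o(1)}(Cs_1\tau/s)^l$. Take $\eta_0<c/2$ and let $l$ be an arbitrary constant. ∎

## III. Limit on the Stability of the ML Estimator

In this section, $S^*$ and $S_t$ are the minimizers for $G$ and $G_t$, and $\Phi_t$ is the cost for $G_t$. Lemma 1(d) shows that $S^*$ and $S_t$ have at most $s_1=o(n)$ elements. The distance between such sets is the size of their symmetric difference.

### A. Stability Proof

**Theorem 1.** Assume (A1) and (A2), and let $t=n^{\kappa-1+o(1)}$.

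(a) If $\kappa<(D-\gamma)/2$, then w.h.p. $G$ and $G_t$ have the same ML assignments.

(b) Let $D<\gamma$ and $\kappa<0$, and put $c_0=\min(-\kappa,(\gamma-D)/2)$. Then w.h.p. $\mathcal N_{\rho n^\kappa}$ has diameter at most $n^{1-D-c_0+o(1)}$. The same bound holds for the distance between any ML assignment of $G$ and any ML assignment of $G_t$.

*Proof.* Let $\pi_e$ be the probability that the family of ML assignments changes when only the pair $e$ is resampled, with probability $t$. A new minimizer is an old $2w$-minimizer. If $e$ does not meet $\Sigma_{2w}$, the costs of all old $2w$-minimizers move by the same amount, and the family does not change.

In any change, the old color or the new color is nonzero. Since the two graphs are exchangeable,
$$\pi_e\le Ct(d/n)\Pr(e\cap\Sigma_{2w}\neq\emptyset).$$
By Lemma 4(a),
$$\sum_e\pi_e\le n^{1+o(1)}td\rho w=n^{\kappa+(\gamma-D)/2+o(1)}. \tag{2}$$
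Resampling the pairs one at a time proves (a).

Let $J'$ be the weights of $G_t$. Since $E\Phi_t(S_t)=E\Phi(S^*)$,
$$E[\Phi(S_t)-\Phi(S^*)]=\sum_eE\big[(J_e-J'_e)\mathbf 1\{S_t\text{ cuts }e\}\big].$$
Exchanging the colors of $e$ in $G$ and $G_t$ preserves the joint law and negates $J_e-J_e'$. It changes $S_t$ with probability at most $\pi_e$. So the term of $e$ is at most $w\pi_e$, and (2) gives, for every $t$,
$$E[\Phi(S_t)-\Phi(S^*)]\le n^{1+o(1)}t\rho. \tag{3}$$
Thus w.h.p. $S_t\in\mathcal N_\tau$ for some $\tau=\rho n^{\kappa+o(1)}$. The diameter of $\mathcal N_\tau$ is at most $|\Sigma_{\max(\tau,w)}|$, and the ML assignments of a graph differ only on its set $\Sigma_w$. Now (b) follows from Lemma 4(a). ∎

### B. Converse Proof: Distant Near-Ties

**Theorem 2.** Assume (A1) and (A2), with $D<\gamma$ and $0<\kappa<1-D$. Then w.h.p. the assignments whose log-likelihood is within $n^{\kappa-D/2}$ of the maximum have diameter $n^{1-D+o(1)}$.

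*Proof of Theorem 2.* We use five lemmas. The first gives the upper bound, in a form that is also needed for Theorem 3.

**Lemma 5.** Let $0\le t\le\rho^2$ and fix a small $\eta>0$. There is a set $U$, determined by $G$, such that w.h.p. $|U|\le kn^{3\eta}$ and the following holds. If $|Y|\le s_1$, $X=Y\triangle S^*$ and $\Phi_t(Y)-\Phi_t(S^*)\le\rho|X|$, then $|X|\le kn^{3\eta}$ and $|X\cap U|\ge|X|/2$.

*Proof.* Let $z=-1$ on $S^*$ and $z=1$ elsewhere. Define
$$\beta_v=\Phi(S^*\triangle\{v\})-\Phi(S^*)=\sum_uJ_{uv}z_uz_v\ge0,$$
and let $\beta'_v=\sum_uJ'_{uv}z_uz_v$. If $\beta_v\le\tau$, then $v\in\Sigma_\tau$. So Lemma 4(a), applied at dyadic scales, gives w.h.p.
$$|\{v:\beta_v\le\tau\}|\le n^{1+\eta}\rho\tau\qquad\text{for all }\tau\in[w,1]. \tag{4}$$
Take $U=\{v:\beta_v\le\rho n^{2\eta}\}$.

Given a graph $G$ that satisfies Lemma 1(c), $\beta_v'$ has mean $(1-t)\beta_v+O(tL)$ and variance $O(tL^2)$. By Bernstein's inequality, w.h.p. $\beta'_v\ge\beta_v/2-2L^2\rho$ for all $v$. Next,
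$$\Phi_t(Y)-\Phi_t(S^*)=\sum_{v\in X}\beta'_v-\sum_{u,v\in X}J'_{uv}z_uz_v .$$
Apply Bernstein's inequality and a union bound over the at most $(2n)^{|X|}$ signed sets of each size. W.h.p. the last sum is at most $L^2|X|(\sqrt{|X|/n}+w)$ for all $X$.

It follows that at least half of $X$ has $\beta_v\le\tau:=16L^2(\rho+\sqrt{|X|/n})$, and $\tau\le1$. With $x=|X|/k$, (4) gives $x\le32L^2n^\eta(1+\sqrt x)$. Hence $x\le n^{3\eta}$ and $\tau\le\rho n^{2\eta}$. ∎

A set $Y\in\mathcal N_{k\rho}$ has $|Y|\le s_1$ by Lemma 1(d). Either $|Y\triangle S^*|\le k$, or Lemma 5 applies with $t=0$. This proves the upper bound in Theorem 2.

For the lower bound, fix $0<\delta<\min(\kappa,D,\gamma-D)/2$ and put
$$\Gamma=\rho n^{\delta},\qquad s=kn^{-\delta},\qquad W=\rho n^{-\delta/3},\qquad r=\lceil2+12/\delta\rceil .$$
Note that $wL=o(W)$ and $sd/n\to\infty$. As $\delta$ is arbitrarily small, it is enough to show that $\Pr(\operatorname{diam}\mathcal N_{8\Gamma}\le s)\to0$.

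Let $\epsilon_j=\exp(-2^jL^{9/8})$. For $|R|\le r$, we define an event that depends only on $G-R$:

> $\mathcal F_R$: there is a set $S_0$ such that, given $G-R$, with probability at least $1-\epsilon_{|R|}$ every $(R,\Gamma)$-optimal set $S$ has $|S\triangle S_0|\le2s$.

An $(R,\Gamma)$-optimal set is also $(R+u,\Gamma)$-optimal. So Markov's inequality gives
$$\Pr(\mathcal F_{R+u}\setminus\mathcal F_R)\le\epsilon_{|R|+1}/\epsilon_{|R|}, \tag{5}$$
which is negligible.

For $Q\subset R$ and $S\subset T=T(R)$, we have $\Phi(Q\cup S)=\Phi(Q)+\Psi_Q(S)$, where
$$\Psi_Q(S)=\Phi_R(S)+\xi^Q(S),\quad \Phi_R(S)=J(S,V\setminus(R\cup S)),\quad \xi^Q_u=J(u,R\setminus Q)-J(u,Q).$$
Here $\xi(S)=\sum_{u\in S}\xi_u$. Both $\Phi_R$ and $\Psi_Q$ are regular.

**Lemma 6.** For $1\le|R|\le r$, $\Pr(\operatorname{diam}\mathcal N_{8\Gamma}\le s)\le\Pr(\mathcal F_R)+o(1)$.

*Proof.* Let $S_R$ be the minimizer of $\Phi_R$, and let $\operatorname{gap}(S)=\Phi_R(S)-\Phi_R(S_R)$. Fix $v\in R$ and a sign. Put $\xi_u=\pm4rJ_{uv}$ and
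$$\Omega=\max_{S\subset T}\,[\xi(S)-\xi(S_R)-\operatorname{gap}(S)]\ge0 .$$
If $S(\xi)$ is the maximizer, then $\Omega\le\sum_u\xi_u(\mathbf 1\{u\in S(\xi)\}-\mathbf 1\{u\in S_R\})$.

Let $\xi^u$ be $\xi$ with coordinate $u$ resampled. Given $G-R$, it is independent of $\xi_u$. The sets $S(\xi)$ and $S(\xi^u)$ can differ at $u$ only if $u\in\Sigma_{8rw}(\Phi_R-\xi^u)$. By (1) and Lemma 4(a),
$$E\Omega\le\frac{CL}{n}E|T|+\frac{Cwd}{n}\,n^{1+o(1)}\rho w\le\rho n^{o(1)} .$$
So w.h.p. $G-R$ satisfies $E[\Omega\mid G-R]\le\Gamma/4$. By Lemma 4(a), w.h.p. it also satisfies $|\Sigma_\tau(\Phi_R)|\le n^{1+\delta/2}\rho\tau$ for all $\tau=2^i\Gamma\le n^3$ with $i\ge0$. Fix such a $G-R$.

Let $\Omega_\tau\le\Omega$ be the same maximum over the sets with $\operatorname{gap}(S)\le\tau$. It depends only on the $\xi_u$ with $u\in\Sigma_\tau(\Phi_R)$, and it is 1-Lipschitz in each of them. Its Doob martingale has increments at most $Cw\le Cn^{-\delta}\tau$. The total conditional variance is at most $C|\Sigma_\tau(\Phi_R)|L/n\le CLn^{-\delta/2}\tau^2$.

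Freedman's inequality [16] bounds the probability of an upward deviation $x$ by $\exp(-x^2/(2v+2\beta x))$, where $\beta$ bounds the increments and $v$ bounds the total conditional variance. Hence, with conditional probability at least $1-\exp(-n^{c})$, we have $\Omega_\tau\le\tau/2$ for all these $\tau$, all vertices of $R$ and both signs.

For a given $S$, use the least such $\tau\ge\operatorname{gap}(S)$. It is at most $2\operatorname{gap}(S)+\Gamma$, so $4r|J(v,S)-J(v,S_R)|\le2\operatorname{gap}(S)+\Gamma$. Summing over $v\in R$, we get for all $Q\subset R$ and $S\subset T$
$$\tfrac12\operatorname{gap}(S)-\Gamma\le\Psi_Q(S)-\Psi_Q(S_R)\le\tfrac32\operatorname{gap}(S)+\Gamma. \tag{6}$$

Suppose that (6) and Lemma 3 hold. Then every $(R,\Gamma)$-optimal set has the form $Q\cup S$ with $\operatorname{gap}(S)\le4\Gamma$. Conversely, if $\operatorname{gap}(S)\le4\Gamma$, then $(S^*\cap R)\cup S\in\mathcal N_{8\Gamma}$.

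Let $\mathcal E$ be the event that all sets with gap at most $4\Gamma$ are within distance $s$ of $S_R$. It depends only on $G-R$. The converse statement gives $\Pr(\operatorname{diam}\mathcal N_{8\Gamma}\le s)\le\Pr(\mathcal E)+o(1)$. By Markov's inequality, w.h.p. the conditional probability given $G-R$ that (6) or Lemma 3 fails is at most $\epsilon_r$. In that case $\mathcal E$ implies $\mathcal F_R$, with $S_0=S_R$. ∎

Next we show that, on $\mathcal F_R$, the pinned minima are almost linear in the pairs that meet $R$.

**Lemma 7.** On $\mathcal F_R$ there are a set $S_0\subset T$ and numbers $c_Q$, determined by $G-R$, such that outside an event of negligible probability,
$$|\min\Psi_Q-\xi^Q(S_0)-c_Q|\le W\qquad\text{for all }Q\subset R .$$

*Proof.* Take the set in the definition of $\mathcal F_R$ and intersect it with $T$ to get $S_0$. Write $\xi=\xi^Q$ and
$$f(\xi)=\min\{\Phi_R(S)+\xi(S)-\xi(S_0):S\subset T,\ |S\triangle S_0|\le2s\},\qquad c_Q=E[f\mid G-R].$$
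Let $I_\tau$ be the union of $S\triangle S_0$ over the $\tau$-minimizers of this restricted problem.

On $\mathcal F_R$, outside a negligible event, all $wL$-minimizers of $\Psi_Q$ are within distance $2s$ of $S_0$. Here we use Lemma 3(a) and $wL\le\Gamma$. Then $f=\min\Psi_Q-\xi(S_0)$. Lemma 4(b) also gives $|I_{wL}|\le CLs$ outside a negligible event.

Given $G-R$, the coordinates $\xi_u$ are independent. Resampling $\xi_u$ changes $f$ by at most the change in $\xi_u$, and it does not change $f$ unless $u\in I_{2rw}$. Therefore
$$\mathcal V:=\sum_uE[(f(\xi)-f(\xi^u))^2\mid G]\le Cw^2\Big(N+\frac dn|I_{wL}|\Big),$$
where $N$ is the number of vertices of $I_{2rw}$ that have an edge to $R$.

Fix $l$, and suppose that distinct vertices $u_1,\dots,u_l$ lie in $I_{2rw}$. After these $l$ coordinates are resampled, they all lie in $I_{wL}$. The resampled vector is independent of the original pairs between these vertices and $R$. Hence
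$$E[\mathbf 1_{\mathcal F_R}N(N-1)\cdots(N-l+1)]\le(Cd/n)^lE[\mathbf 1_{\mathcal F_R}|I_{wL}|^l]\le(CLsd/n)^l .$$
Since $sd/n\ge1$, we get $E[\mathbf 1_{\mathcal F_R}\mathcal V^l]\le C_l(L^2s/n)^l$.

For a function of independent variables, $E|f-Ef|^{2l}\le C_lE\mathcal V^l$ by [17, Theorem 2]. We apply this given $G-R$. As $s/n=W^2n^{-\delta/3}$,
$$\Pr(\mathcal F_R,\ |f-c_Q|>W)\le C_l(L^2n^{-\delta/3})^l$$
for every fixed $l$. ∎

**Lemma 8.** If $R\subset A$ and $|R|=r$, then $\Pr(\mathcal F_R)\to0$.

*Proof.* Fix a pair $e=\{u_0,u_1\}\subset A$. Let $\mathbf v=(v_1,\dots,v_j)$ be distinct vertices of $A$, where only $v_j$ is allowed to lie in $e$. Put $R_i=\{v_1,\dots,v_i\}$.

For $i=0,1$, let $G^i$ be $G$ with $e$ given color $i$ and with $v_1v_2,\dots,v_{j-1}v_j$ given color 0. For a function $X$ of the graph, let $\Delta_{\mathbf v}X=X(G^1)-X(G^0)$. Define
$$\chi_{\mathbf v}=E\Big[\sum_{Q\subset R_{j-1}}\Delta_{\mathbf v}K_{v_j}(Q,R_{j-1})\ \Big|\ G-R_{j-1}\Big],\qquad y(\mathbf v)=E[\chi_{\mathbf v}^2\mathbf 1_{\mathcal F_{R_j}}].$$
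We have $|\chi_{\mathbf v}|\le Cw$. We will prove that, if $j<r$ and $v_j\notin e$, then
$$y(\mathbf v)\ge n^{-1-o(1)}\frac{\rho}{W}\sum_{u\in A\setminus R_j}y(\mathbf vu)-n^{-\omega(1)}. \tag{7}$$

*Step 1: the pairs at $v_j$.* Given $G-R_j$, the variable $\chi_{\mathbf v}$ is a function of the independent colors $G_{v_ju}$. Let
$$\partial_u=E[\chi_{\mathbf v}\mid G-R_j,\,G_{v_ju}=1]-E[\chi_{\mathbf v}\mid G-R_j,\,G_{v_ju}=0].$$
The centered projections on single coordinates are orthogonal. Thus $E[\chi_{\mathbf v}^2\mid G-R_j]\ge c(d/n)\sum_u\partial_u^2$. With (5), this gives
$$y(\mathbf v)\ge c\frac dn\sum_{u\in A\setminus R_j}E[\partial_u^2\mathbf 1_{\mathcal F_{R_j+u}}]-n^{-\omega(1)}. \tag{8}$$

Changing $G_{v_ju}$ from 0 to 1 adds $b$ to $J_{v_ju}$. Let $\varphi(x)=\min(0,x)-\min(0,x+b)$, and use the identity
$$M(Q,R_j)=M(Q,R_j+u)+\min(0,K_u(Q,R_j)).$$
If $v_j\notin Q$, then $M(Q,R_j)$ changes by $-\varphi(K_u(Q,R_j))$. If $v_j\in Q$, it changes by $b+\varphi(K_u(Q,R_j)-b)$. In both cases $K_u$ is evaluated with $G_{v_ju}=0$. Writing $b_Q=b\mathbf 1\{v_j\in Q\}$, we obtain
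$$\partial_u=E\Big[\sum_{Q\subset R_j}\Delta_{\mathbf vu}\,\varphi(K_u(Q,R_j)-b_Q)\ \Big|\ G-R_j\Big]. \tag{9}$$

The function $\varphi$ has slope $\operatorname{sgn}b$ on one interval of length $a$ inside $[-a,a]$, and slope zero elsewhere. Therefore, for all real $x,x'$,
$$\sum_{z\in\mathbb Z}[\varphi(x+za)-\varphi(x'+za)]=(\operatorname{sgn}b)(x-x'). \tag{10}$$

*Step 2: the pairs at $u$.* Fix $u$, and put $R=R_j+u$, $T=T(R)$, $Y=V\setminus(R\cup T\cup e)$ and $g=J(u,Y)$. Here $T$ is computed from $G$, and $G^0,G^1$ now refer to the sequence $\mathbf vu$. Let $\mathcal G$ be the information in $G-R_j$ except for the pairs between $u$ and $Y$. For $Q\subset R_j$, define $F^i_Q$ by
$$g+F_Q^i=\min_{S\subset T}\Phi^i((Q+u)\cup S)-\min_{S\subset T}\Phi^i(Q\cup S),$$
where $\Phi^i$ is the cost for $G^i$. Then $F_Q^i$ does not depend on the pairs between $u$ and $Y$.

On $\mathcal F_R$, outside a negligible event, we have $|Y|=n-o(n)$ and the following three facts.

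1. In $G^i$, $K_u(Q,R_j)=g+F_Q^i$. Indeed, the pinned minimizers for $G^i$ are $(R,Cw)$-optimal for $G$, so Lemma 3(a) applies to them.
2. $|F_Q^i-\mu_Q|\le3W$, where $\mu_Q=J(u,T)-2J(u,S_0)+c_{Q+u}-c_Q$ is $\mathcal G$-measurable. This follows from Lemma 7, since $F_Q^i=J(u,T)+\min\Psi_{Q+u}-\min\Psi_Q+O(w)$.
3. $|\mu_Q|\le3\lambda$. This follows from the first two facts and Lemma 3(b), since $|h_u-g|\le2L^{3/4}$ by Lemma 1(a), applied given $G-R$.

Let $\bar F^i_Q$ be $F_Q^i$ truncated to $[\mu_Q-3W,\mu_Q+3W]$. Define
$$\phi(x)=E\Big[\sum_Q\big(\varphi(x+\bar F^1_Q-b_Q)-\varphi(x+\bar F_Q^0-b_Q)\big)\Big|\ \mathcal G\Big],\qquad \psi=E\Big[\sum_Q(\bar F^1_Q-\bar F^0_Q)\Big|\ \mathcal G\Big].$$
All these variables are bounded. By (9) and the first two facts, $\partial_u-\phi(g)$ and $\chi_{\mathbf vu}-\psi$ have negligible second moments on $\mathcal F_R$.

By (10), $|\sum_z\phi(x+za)|=|\psi|$ for every $x$. Also, $\phi$ vanishes outside the $2^j$ intervals $[-\mu_Q-4W,-\mu_Q+4W]$. So at most $CW/a$ terms of this sum are nonzero, and the Cauchy–Schwarz inequality gives $\sum_z\phi(x+za)^2\ge ca\psi^2/W$. By the third fact and Lemma 2(b),
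$$E[\phi(g)^2\mid\mathcal G]\ge n^{-o(1)}\frac{\rho a^2}{W}\psi^2 .$$
Consequently,
$$E[\partial_u^2\mathbf 1_{\mathcal F_R}]\ge n^{-o(1)}\frac{\rho a^2}{W}\,y(\mathbf vu)-n^{-\omega(1)}.$$
Inserting this in (8) and using $da^2=\Theta(L)$ proves (7).

*Step 3: iteration.* By symmetry, $y(\mathbf v)$ has the same value $y_j$ for all sequences of length $j$ that avoid $e$. Likewise, $\Pr(\mathcal F_R)$ has the same value $\pi$ for all $R\subset A$ of size $r$. Since $\rho/W=n^{\delta/3}$, (7) gives $y_j\ge n^{\delta/4}y_{j+1}-n^{-\omega(1)}$. As $y_1\le C$, we get $y_{r-1}\le Cn^{-3}$.

Now apply (7) with $j=r-1$, keeping only the term $u=u_0$. With probability $1-o(1)$, $u_1\notin T(R_j+u_0)$. On this event, outside a negligible event, no pinned minimizer contains $u_1$, and so $\Delta_{\mathbf vu_0}K_{u_0}(Q,R_j)=b$ for every $Q$. Hence $y(\mathbf vu_0)\ge a^2(\pi-o(1))$. Since $a^2\ge1/n$, we get $y_{r-1}\ge n^{-2}(\pi-o(1))$. The two bounds on $y_{r-1}$ force $\pi\to0$. ∎

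Lemmas 6 and 8 give $\Pr(\operatorname{diam}\mathcal N_{8\Gamma}\le s)\to0$. This completes the proof of Theorem 2. ∎

### C. Converse Proof: Chaos

**Theorem 3.** Assume (A1) and (A2), with $D<\gamma$. Let $t=n^{\kappa-1+o(1)}$ with $0<\kappa<1-D$. Then w.h.p. every ML assignment of $G$ is at distance $n^{1-D+o(1)}$ from every ML assignment of $G_t$.

*Proof.* The upper bound follows from Lemma 5. By Lemma 4(a), w.h.p. the ML assignments of one graph are within distance $n^{1+o(1)}\rho w$ of each other. So it is enough to show that $X_t=S_t\triangle S^*$ has more than $kn^{-3\eta}$ elements w.h.p., for every fixed $0<\eta<\min(\kappa,D,\gamma-D)/10$.

We add a few edges that work against $S^*$ but are undetectable in total variation. Perturbations of this kind are used for fluctuation bounds in [18].

*Step 1: a competitor.* Let $\Gamma=\rho n^\eta$. By Theorem 2 for $G_t$, w.h.p. there is a $\Gamma$-minimizer $Y$ of $\Phi_t$ such that $X=Y\triangle S^*$ has $|X|\ge kn^{-\eta}$. Since $\Gamma\le\rho|X|$, Lemma 5 gives $|X\cap U|\ge kn^{-\eta}/2$.

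*Step 2: adding edges.* Let $x\in\{\pm1\}^V$ be the labeling described by $S^*$. Let $\mathcal P$ be the set of pairs $uv$ that meet $U$ and satisfy $G_{uv}=0$ and $x_ux_vb<0$. Put $\theta=n^{-3\eta}(tdk)^{-1/2}\le1$.

Form $G''$ from $G_t$ as follows. Independently, each $e\in\mathcal P$ that has color 0 in $G_t$ gets color 1 with probability
$$\theta\,\frac{\Pr((G_t)_e=1\mid G)}{\Pr((G_t)_e=0\mid G)}=\Theta(\theta td/n).$$
Given $G$, this multiplies the probability of color 1 on $\mathcal P$ by $1+\theta$. When $|U|\le kn^{3\eta}$, the squared Hellinger distance between the conditional laws of $G_t$ and $G''$ is at most $C\theta^2td|U|\le Cn^{-3\eta}$. So the laws of $(G,G_t)$ and $(G,G'')$ are at total variation distance $o(1)$.

For a set $X'$, let $N(X')$ count the added edges that have exactly one endpoint in $X'$. Each such edge lowers the cost of $S^*\triangle X'$, relative to that of $S^*$, by exactly $a$. Let $S''$ be the minimizer for $G''$, and put $X''=S''\triangle S^*$. Comparing $S''$ with $Y$ gives
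$$aN(X'')\ge aN(X)-\Gamma. \tag{11}$$

W.h.p. each vertex of $X\cap U$ lies in at least $cn$ pairs of $\mathcal P$ that leave $X$ and have color 0 in $G_t$. Given $(G,G_t)$, $N(X)$ is then a sum of independent indicators with mean at least $c\nu$, where
$$\nu=\theta tdkn^{-\eta}=n^{-4\eta}\sqrt{tdk}.$$
We have $a\nu\ge\rho n^{\kappa/2-4\eta-o(1)}$, so $a\nu/\Gamma\to\infty$ and $\nu\to\infty$. By (11), w.h.p. $N(X'')\ge c\nu$.

*Step 3: returning to $G_t$.* For a graph $G'$ with minimizer $S'$, let $\Lambda(G')$ count the pairs that meet $S'\triangle S^*$, have color 0 in $G$, and have color 1 in $G'$. Given $(G,G'')$, a pair of $\mathcal P$ with color 1 in $G''$ is an added edge with probability $\theta/(1+\theta)$. Thus $E[N(X'')\mid G,G'']\le\theta\Lambda(G'')$. By Markov's inequality, w.h.p. $\Lambda(G'')\ge cn^{-\eta}\nu/\theta$. The total variation bound then shows that w.h.p.
$$\Lambda(G_t)\ge c\,tdk\,n^{-2\eta}. \tag{12}$$

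Let $s'=kn^{-3\eta}$, and consider a pair $e=uv$ with $G_e=0$. Let $G^e$ be $G_t$ with the color of $e$ drawn again from its conditional law given $G$. Let $X^e$ be the analogue of $X_t$ for $G^e$, and let $\Sigma^e$ be its set $\Sigma_{2w}$. Since $S_t$ is a $2w$-minimizer for $G^e$, the sets $X_t$ and $X^e$ differ only inside $\Sigma^e$. So
$$\{v\in X_t,\ |X_t|\le s'\}\subset\{v\in X^e\cup\Sigma^e,\ |X^e\setminus\Sigma^e|\le s'\}.$$
Given $G$, the event on the right is independent of $(G_t)_e$. Also, $(G,G^e)$ has the law of $(G,G_t)$. Summing over $u$ and $v$ gives
$$E[\Lambda(G_t)\mathbf 1\{|X_t|\le s'\}]\le Ctd\,(s'+E|\Sigma_{2w}|)\le Ctds' .$$
With (12) and Markov's inequality, $\Pr(|X_t|\le s')\le Cn^{-\eta}+o(1)$. ∎

Theorem 3 has two consequences. The second uses the standard positive correlation argument for stable algorithms [19], [20]. It is not a lower bound for all polynomial-time algorithms.

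**Corollary.** Assume the conditions of Theorem 3.

(a) For every fixed $l$, w.h.p. $\mathcal N_{\rho n^\kappa}$ contains $l$ assignments at pairwise distances $n^{1-D+o(1)}$.

(b) Fix $\delta>0$. Suppose that the outputs of a decoder on $G$ and $G_t$, with the same random seed, are w.h.p. within distance $n^{1-D-\delta}$. Then its output is within distance $n^{1-D-\delta}$ of an ML assignment with probability $o(1)$. This holds even if the decoder is given $A$ and $B$.

*Proof.* For (a), resample $G$ independently $l$ times at rate $t'=n^{\kappa/2-1}$. By (3), w.h.p. the $l$ minimizers lie in $\mathcal N_{\rho n^\kappa}$. Any two of these graphs are related by resampling at rate $2t'-t'^2$, so Theorem 3 applies.

For (b), let $\pi$ be the probability in question. The graphs $G$ and $G_t$ are independent and identically distributed given the seed, the set of resampled pairs, and the colors of the other pairs. So the decoder succeeds on both with probability at least $\pi^2$. By Theorem 3 and the triangle inequality, $\pi^2\to0$. ∎

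For example, (b) applies to every decoder that labels a vertex from its colored neighborhood of fixed radius $l$, provided that $(l+1)\gamma<1-D$. Indeed, w.h.p. the resampling affects at most $n^{\kappa+(l+1)\gamma+o(1)}$ of these neighborhoods, and $\kappa$ can be taken small.

## IV. Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Use $e^x\le1+x+x^2e^{|x|}$ and (1). At $\theta=\pm\sqrt L$, the logarithm of the moment generating function of the sum in (a) is at most $Cjs_0(L^2/n)e^{C\sqrt L}\le j$. The Chernoff bound gives (a).

The first part of (b) follows from (a) by a union bound over at most $(n+1)^{2j}$ pairs of sets with $j=\max(|X|,|Y|)$. For the second part, apply the first to a set of $|Y|$ exceptional vertices on which $J(v,Y)$ has the same sign. Part (c) follows from (a) and Bernstein's inequality.

For (d), the probability that some set of size $j>s_1$ satisfies the inequality is at most
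$$\binom njZ^{j(n-j)}e^{(\eta_0Lj+L^3)/2}\le\Big(\frac nj\,\rho^{1-j/n}\,n^{\eta_0/2+o(1)}\Big)^j .$$
For $j\le n/L$, the base is at most $n^{-\eta_0/2+o(1)}$. For $n/L<j\le n/2$, it is at most $n^{-D/4+\eta_0/2+o(1)}$. Summing over $j$ proves the first part. By (b), a set of $\lfloor s_1\rfloor+1$ vertices with $h_v\le2\lambda$ would contradict it. ∎

*Proof of Lemma 2.* Consider the pairs between $v$ and $Y\cap A$ whose color is 0 or 1. Reveal everything except which of them have color 1. Then $g$ is a constant plus or minus $aN$, where $N$ is binomial. In case (a), except with negligible probability, $N$ has variance $dn^{-o(1)}$. Its atoms are then at most $wn^{o(1)}$, which proves (a).

For (b), we use the change of measure from Cramér's theorem, as in [1]. Let $\tilde P$ make the colors between $v$ and $Y$ independent with law $\sqrt{p_iq_i}/Z$. The true law has density $Z^{|Y|}e^{g/2}$ with respect to $\tilde P$. This is at least $\rho n^{-o(1)}$ on the support of $f$.

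Under $\tilde P$, each $\ell_{G_{uv}}$ has mean $O(L/n)$, and $\sum_{u\in Y}\sigma_u=o(n)$. So $g$ has mean $o(L)$ and variance $O(L)$. Reveal the same information as before. With $\tilde P$-probability at least $1/2$, the conditional mean of $g$ is $o(L)$ and $N$ has variance $\Theta(d)$. The lattice points in $[-4\lambda,4\lambda]$ then correspond to deviations of $N$ of size $o(L/a)=o(\sqrt{dL})=o(d)$. By Stirling's formula, each has probability at least $d^{-1/2}e^{-o(L)}=an^{-o(1)}$. ∎

### B. Proof of Lemma 3

We work on the event of Lemma 1.

*Size of $T(X)$.* Let $|X|\le2s_1$. By Lemma 1(b) and (c), all but $2|X|$ vertices of $T'(X)$ have $h_u\le2\lambda$. The same holds for all but $2|X\cup T'(X)|$ vertices of $T''(X)$. So $|T(X)|\le Cs_1$ by Lemma 1(d).

*A claim.* Let $Q\subset R$, and let $P$ be disjoint from $R$ with $1\le j=|P|\le s_1$. Let $P'$ be either $P$ or $\emptyset$. Let $\hat Y$ be the minimizer of $Y\mapsto\Phi(Q\cup P'\cup Y)$ over $Y\subset T=T(R\cup P)$. We claim that it is very likely that, for all these choices,
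$$|J(P,\hat Y)|\le8jL^{3/4}. \tag{13}$$

Fix the choices. Reveal all pairs except those between $T$ and $V'=P\cup H(R\cup P)$, and assume $|T|\le Cs_1$. Let $x$ be $\sigma$ with the signs on $P'$ reversed. Let $\Pr'$ be the law of the unrevealed pairs when the communities are given by $x$. At most $j|T|$ pairs change their law, each with $\chi^2$-divergence $O(L/n)$. Therefore
$$E'(d\Pr/d{\Pr}')^2\le\exp(Cj|T|L/n)\le e^j. \tag{14}$$

Split $V'$ into $V_+$ and $V_-$ according to $x$. Both parts have at least $s_0/3$ elements. The set $\hat Y$ depends on the unrevealed pairs only through the color counts between each $u\in T$ and each part $V_\pm$. Under $\Pr'$, given these counts, the colors between $u$ and $P\cap V_\pm$ form independent samples without replacement.

By [21, Theorem 4], the expectation of a convex function of a sample sum does not decrease when we sample with replacement instead. So, for $|\theta|=\sqrt L$, the logarithm of the conditional expectation of $e^{\theta J(P,\hat Y)}$ is at most
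$$\sum_\pm\frac{|P\cap V_\pm|}{|V_\pm|}\Bigg(\sqrt L\,\Big|\sum_{u\in\hat Y,\,v\in V_\pm}\sigma_u\ell_{G_{uv}}\Big|+Le^{w\sqrt L}\sum_{u\in\hat Y,\,v\in V_\pm}\ell_{G_{uv}}^2\Bigg).$$
The two inner sums are functions of the counts. On the event of Lemma 1, the first is at most $2s_0L^{3/4}$, as we see by splitting $V_\pm$ into its parts inside and outside $P$. The second is at most $|T|L^2$. For counts that satisfy these two bounds, the expression is at most $6jL^{5/4}+j$.

Hence the $\Pr'$-probability that these bounds hold and (13) fails is at most $2\exp(j-2jL^{5/4})$. By (14) and the Cauchy–Schwarz inequality, the true probability is at most $2\exp(j-jL^{5/4})$. A union bound over $O(n^{j+r})$ choices for each $j$ proves the claim.

*Proof of (a).* Let $S$ be $(R,\sqrt L)$-optimal, and put $Q=S\cap R$. Then $\Phi(S)\le\Phi(Q)+\sqrt L\le L^3$, so $|S|\le s_1$.

Start from $P_0=\emptyset$. While $S$ has a vertex $u_i$ outside $R\cup P_{i-1}\cup T(R\cup P_{i-1})$, put $P_i=P_{i-1}+u_i$. The process ends with a set $P$ of some size $j$, and $S=Q\cup P\cup Y$ with $Y\subset T(R\cup P)$. We must show that $j=0$, so suppose that $j\ge1$.

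By the definition of $T$,
$$h_{u_i}>\lambda+J(u_i,H\cup R\cup P_{i-1})+\mathbf 1\{u_i\in H\}\,J(u_i,T'(R\cup P_{i-1})).$$
For a fixed $R$ and a fixed sequence $(u_i)$, Lemma 1(a) applies to the sum over $i$ of the second terms. It also applies to the sum of the third terms after we condition on $G-H$, which determines the sets $T'$. By a union bound, it is very likely that both sums are at least $-jL^{3/4}$ for all $R$ and all sequences. With Lemma 1(b), we get $\Phi(P)\ge j(\lambda-3L^{3/4})$.

Take $P'=P$ in the claim. Then
$$\begin{aligned}\Phi(S)&\ge\Phi(Q\cup P\cup\hat Y)=\Phi(Q\cup\hat Y)+\Phi(P)-2J(P,Q)-2J(P,\hat Y)\\&\ge M(Q,R)+j(\lambda-21L^{3/4})>M(Q,R)+\sqrt L .\end{aligned}$$
This contradicts the choice of $S$.

*Proof of (b).* Apply the claim to $R\setminus\{u\}$ and $P=\{u\}$. Let $\hat Y_1$ and $\hat Y_0$ be the minimizers for $P'=P$ and $P'=\emptyset$. By (a), they attain $M(Q+u,R)$ and $M(Q,R)$. Using each as a candidate in the other problem gives
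$$h_u-2J(u,Q\cup\hat Y_1)\le K_u(Q,R\setminus\{u\})\le h_u-2J(u,Q\cup\hat Y_0).$$
Now (13) proves (b). ∎
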